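# Boosting a Weak Learner into Independent Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $N$ rounds, boost by majority guarantees the error of a majority of $N$ independent votes. BrownBoost is derived by passing from those votes to a Brownian motion with drift. Neither algorithm makes the weak hypotheses independent or Brownian. We ask whether a booster can do so, and at what cost.

We show that $N+O(N^{1/4}\ln^4(N/\eta))$ calls to an arbitrary weak learner suffice to produce $N$ hypotheses that are as accurate as the weak learner and make independent errors, up to total variation $\eta$. The same holds for the corresponding Brownian path. One run therefore matches $N$ independent votes for every bounded loss and every class prior. For polynomially small $\eta$, the exponent $1/4$ is optimal.

**Keywords:** boosting, Brownian motion, comparison of experiments, drifting games

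## 1. Introduction

Suppose that a weak learner returns, for every weighting of the examples, a binary hypothesis whose correlation with the label is at least $\gamma$. With $N$ calls, the boost by majority algorithm (BBM) of Freund (1995) does as well as a jury of $N$ independent voters, each correct with probability $(1+\gamma)/2$. No booster can promise more, because the weak learner may answer with independent votes.

Freund (2001) derives BrownBoost from a limit in which the sum of the votes becomes a Brownian motion with drift. That motion comes from coin flips added by the booster, and its drift is left to the weak learner. The user bets on a target error, and the analysis controls this one number.

We ask whether the jury can be made real. Can a booster turn adversarial weak hypotheses into votes with independent errors, or into a Brownian motion whose drift is the label? Any procedure designed for independent votes could then be run on an arbitrary weak learner. Misclassification costs, class proportions and rules for abstaining could all be chosen after training.

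One method is to boost until the error is $\eta$ and then add noise. This takes order $\gamma^{-2}\ln(1/\eta)$ calls. In the Brownian regime $N=\Theta(\gamma^{-2})$, with $\eta$ polynomially small, that is order $N\ln N$. We show that the optimal number in this regime is
$$N+\tilde\Theta(N^{1/4}).$$
Asymptotically, each call buys one independent vote. We call the algorithm that achieves this JuryBoost.

The closest earlier results treat one loss at a time. Schapire (2001) extends BBM to any fixed loss function of the margin. Freund and Opper (2002) study the Brownian limit of these games, and Wang and Kohn (2022) bound the distance to that limit. Bressan et al. (2024) determine which cost-sensitive and multi-objective guarantees can be boosted. The omnipredictors of Gopalan et al. (2022) serve many losses at once, but compete with a hypothesis class. We know of no earlier result that reproduces the whole law of $N$ votes with $(1+o(1))N$ calls, or that shows this to cost more than matching their majority.

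Several ingredients are borrowed. The Gaussian weights and the count-down clock are BrownBoost's. Splitting cells with balanced labels, and merging them into a branching program, come from Kearns and Mansour (1999), Mansour and McAllester (2002), and Long and Servedio (2005). We use a second-order estimate for exponential weights in the manner of Cesa-Bianchi, Mansour, and Stoltz (2007), and the comparison of experiments of Blackwell (1953) and Torgersen (1970).

Section 2 explains the idea and Section 3 fixes notation. Section 4 gives the algorithm and its invariant. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats generalization, and Section 8 lists open problems.

## 2. Derivation

This section is informal, and the proofs do not depend on it.

To imitate $N$ votes it suffices to match their Bayes error for every class prior. Each prior corresponds to a threshold $\theta$ on the log-odds. We regard each threshold as a separate bet, with its own BrownBoost weights and its own clock, and we call the weak learner on a mixture of these weights.

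A hypothesis with correlation $q\gamma$ on the weights of one bet advances that bet's clock by about $q^2$ rounds. The weak learner must make the average of $q$ at least one, but it may favor some bets over others. However,
$$q^2=1+2(q-1)+(q-1)^2,$$
so uneven treatment gives the booster a bonus. This bonus cancels the variance term that would ordinarily cost a regret of order $\sqrt N$.

The cancellation fails when a bet of tiny weight receives a huge $q$, which can waste the round for the others. But such a hypothesis moves the log-odds by about $q\gamma$, and so helps every threshold within that distance. The relevant thresholds span a range of about $\gamma\sqrt N$. We cut it into $N^{1/4}$ windows of width $\gamma N^{1/4}$. Values of $q$ up to $N^{1/4}$ are handled by the cancellation, and larger values are credited to a whole window.

## 3. Preliminaries

Examples $(x,y)$, with $y\in\{-1,+1\}$, are drawn from a distribution $P$ under which both labels occur. Let $P_y$ be the law of $x$ given $y$. The booster can evaluate probabilities under $P$, as it can when $P$ is a training set. Given any distribution $D$ that has a density with respect to $P$, the weak learner returns a $\{-1,+1\}$-valued $h$ with $E_D[yh(x)]\ge\gamma$, where $0<\gamma<1$.

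A *signal* is a pair of distributions $(Q_+,Q_-)$, one for each label. We are interested in two signals.

- *$N$ votes*: independent signs, each equal to $y$ with probability $(1+\gamma)/2$.
- *Brownian motion of length $N$*: a Brownian motion with unit variance and drift $y$, observed up to time $\gamma^2N$.

A booster *produces* a signal *within $\eta$* if it outputs a randomized function of $(h_1(x),\dots,h_T(x))$ whose law for $x\sim P_y$ is within total variation $\eta$ of $Q_y$, for both $y$.

The *risk curve* of a signal is
$$R(\theta)=\int\min\left(e^{-\theta}dQ_+,\;e^{\theta}dQ_-\right).$$
Thus $R(\theta)/(2\cosh\theta)$ is the Bayes error when the prior odds of $+1$ are $e^{-2\theta}$. A risk curve is 1-Lipschitz and at most $e^{-|\theta|}$, and processing a signal cannot lower it.

**Lemma 1** (Torgersen, 1970). *Consider two signals, each with values in a finite set or in $\mathbb R$. Suppose that, for every prior, the Bayes error of the first exceeds that of the second by at most $\eta$. Then some randomized function of the first is within total variation $\eta$ of the second under both labels.*

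A finite partition of the instances is a signal. If cell $i$ has probabilities $p_i^\pm$ under $P_\pm$, define its *mass* $m_i=\sqrt{p_i^+p_i^-}$ and its *position* $r_i=\frac12\ln(p_i^+/p_i^-)$. Cells of mass zero are omitted from sums. Then $\sum_i m_i\le1$ and $R(\theta)=\sum_i m_ie^{-|r_i-\theta|}$. Put
$$\kappa_s(v)=\frac{1}{\sqrt{2\pi\gamma^2s}}\exp\left(-\frac{\gamma^2s}{2}-\frac{v^2}{2\gamma^2s}\right),\qquad w_i(\theta,s)=\gamma^2m_i\,\kappa_s(r_i-\theta).$$
The standard identities $\kappa_s*\kappa_{s'}=\kappa_{s+s'}$ and $e^{-|v|}=\gamma^2\int_0^\infty\kappa_s(v)\,ds$ give
$$R(\theta,s):=(\kappa_s*R)(\theta)=\int_s^\infty\sum_i w_i(\theta,s')\,ds',\qquad R(\theta,0)=R(\theta).\tag{1}$$
This is the analogue of BrownBoost's potential, with $s$ rounds remaining. For the trivial partition it is the risk curve of Brownian motion of length $s$. Indeed, the endpoint $v$ is a sufficient statistic, with position $v$ and mass density $\kappa_s(v)$.

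## 4. The algorithm

Fix $N\ge1$ and $0<\eta\le1/2$. Let $B$ be a sufficiently large absolute constant, and set
$$L=B\ln\frac{2N}{\eta},\quad A=BLN^{1/4},\quad k=3LA,\quad s_*=Lk,\quad \zeta=e^{-L/2},\quad M=N+C_0L\ln(2N).$$
In the lemmas and proofs, $c,C,C_0,C_1$ and the constants in $O(\cdot)$ are positive, absolute and independent of $B$. The value of $c$ may change from line to line. For large $B$, any fixed polynomial in $B,L,N,1/\eta$ is at most $e^{L/4}$.

Our target is the risk curve $R^*$ of Brownian motion of length $M$.

**Lemma 2.** *For a suitable $C_0$, if $\gamma^2M\le L$, then the risk curve of $N$ votes is everywhere at least $R^*-O(Ne^{-L})$.*

**Proof:** See Appendix C. □

We assume that
$$\gamma^2(M+Ls_*)\le L.\tag{2}$$
The opposite case is easy and is treated in Section 5.

**Thresholds.** Let $\Theta$ consist of the multiples of $\eta/4$ of absolute value at most $\gamma\sqrt{2LM}$. Then $|\Theta|\le e^L$. Divide $\Theta$ into $n$ nonempty *windows* of diameter at most $\gamma A/B$. Since $M=O(LN)$, we can take $n=O(N^{1/4})$.

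**Weights.** Cell $i$ is *near* $(\theta,s)$ if $(r_i-\theta)^2\le2L\gamma^2s$, and *far* otherwise. Let $W(\theta,s)$ be the sum of $w_i(\theta,s)$ over the near cells. The distribution $D(\theta,s)$ picks a near cell with probability $w_i/W$, then a uniform label $y$, then $x$ from $P_y$ conditioned on the cell. For the current weak hypothesis $h$, write
$$q(\theta,s)=\max\left(0,\;E_{D(\theta,s)}[yh(x)]/\gamma\right).$$
If $W=0$, we set $q=1$ and leave $D(\theta,s)$ out of all mixtures. An empty mixture is replaced by $P$.

Two estimates hold whenever $s\ge 2$ and $\gamma^2s\le L$:
$$\left|\ln\frac{w_i(\theta,s')}{w_i(\theta,s)}\right|=O\!\left(\frac{L|s'-s|}{s}\right)\quad\text{if $i$ is near $(\theta,s)$ and }|s'-s|\le s/2,\tag{3}$$
$$\sum_{i\text{ far from }(\theta,s)}w_i(\theta,s')=O(e^{-L})\quad\text{if }1\le s'\le s(1+4/L).\tag{4}$$
For (3), differentiate $\ln\kappa_s$ in $s$. For (4), note that a far cell has $w_i(\theta,s')\le m_ie^{-Ls/s'}$.

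**Updating the partition.** Each round splits every cell by $h$. It then merges cells whose positions lie in the same bin. The bins are $[-\infty,-L)$, $(L,\infty]$, and $O(Le^L)$ intervals of length at most $e^{-L}$ that partition $[-L,L]$.

Merging cells on one side of $\theta$ does not change $R(\theta)$. If $|\theta|\le L$, merging the bin that contains $\theta$ costs at most $2\sinh(e^{-L})$. If $|\theta|>L$, then $R(\theta)\le e^{-L}$ in any case. So merging raises $R(\theta)$, and hence $R(\theta,s)$, by $O(e^{-L})$.

**Clocks.** Let $R_t$ refer to the partition after $t$ rounds. Define the *surplus*
$$u_t(\theta,s)=R^*(\theta)+(t+1)\zeta-R_t(\theta,s).$$
It is continuous and nondecreasing in $s$. It is at most 2 during the first $e^{L/4}$ rounds, and we shall see that the algorithm stops within that time. The *clock* of $\theta$ is
$$s_\theta=\min\{s\ge0:u_t(\theta,s)\ge0\}.$$
Let $G(\theta,s)\ge0$ be the decrease in $R(\theta,s)$ caused by splitting. The bound on merging gives
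$$u_{t+1}(\theta,s)\ge u_t(\theta,s)+G(\theta,s)+\zeta/2.\tag{5}$$
In particular, clocks never increase.

---

**Initialize** the trivial partition and a master clock $S=M+s_*$.

**Stage 1. While** $S\ge s_*$:

1. For each $\theta\in\Theta$, with window $I$, compute
$$\ell_\theta=S-s_\theta,\qquad \phi_\theta=e^{(k-\ell_\theta)/A},\qquad u_\theta=u_t(\theta,S),\qquad \pi_\theta=\frac{u_\theta^{-L}}{\sum_{\theta'\in I}u_{\theta'}^{-L}}.$$
2. Call the weak learner on the normalized mixture of
   - the *clock components* $D(\theta,s_\theta)$, with weights $\phi_\theta/A$, for those $\theta$ with $\ell_\theta\le2k$;
   - the *surplus components* $D(\theta,S)$, with weights $\pi_\theta W(\theta,S)/u_\theta$, for all $\theta$.
3. Update the partition, and replace $S$ by $S'=S-1+C_1L/S$.

**Stage 2.** Call $\theta\in\Theta$ *open* if $u_t(\theta,0)<0$. **While** some $\theta$ is open:

1. Call the weak learner on the normalized mixture of $D(\theta,s_*)$ over the open $\theta$, with weights $1/u_t(\theta,s_*)$.
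2. Update the partition.

**Output** the cell that contains $x$, processed as in Lemma 1.

---

*Figure 1.* Algorithm JuryBoost.

The next two lemmas describe one round. Let $H(q)=q^2$ for $0\le q\le2$ and $H(q)=4q-4$ for $q\ge2$. Let
$$Q(q)=\min\left((q-1)^2,|q-1|\right),\qquad J(q)=2(q-1)+Q(q)/2.$$

**Lemma 3.** *Let $s_*/2\le s\le M+s_*$, and evaluate $W$ and $q$ at $(\theta,s)$.*

*(a) If $0\le\Delta\le A$, then $G(\theta,s-\Delta)\ge e^{-O(L(1+\Delta)/s)}\,WH(q)$.*

*(b) If $q\ge16A/\sqrt B$ and $|s'-s|\le2k$, then $G(\theta',s')\ge c\sqrt B\,LWq$ for every $\theta'$ in the window of $\theta$.*

**Proof:** See Appendix A. □

**Lemma 4.** *For a suitable $C_1$, each round of Stage 1 satisfies the following.*

*(a) $u_{t+1}(\theta,S')\ge u_\theta+WJ(q)$, with $W$ and $q$ evaluated at $(\theta,S)$.*

*(b) If $0\le\ell_\theta\le2k$ and $q=q(\theta,s_\theta)\le A/4$, then the new value of $\ell_\theta$ is at least $\ell_\theta+J(q)$.*

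**Proof:** See Appendix B. □

The invariant of Stage 1 concerns the potential
$$\Phi=\sum_{\theta\in\Theta}\phi_\theta+\sum_{\text{windows }I}\frac1L\ln\sum_{\theta\in I}u_\theta^{-L}.$$

**Theorem 5.** *Initially and after every round of Stage 1, all $u_\theta$ are positive and $\Phi\le nL$.*

**Proof:** Initially $u_\theta\ge\zeta$ and $\ell_\theta\ge s_*$. So the first sum is at most 1 and each window term is at most $1+L/2$, which gives $\Phi\le nL-1$. Each round lowers $S$ by at least $1/2$, so there are at most $2M+1\le e^L$ rounds. It therefore suffices to show that, while the invariant holds, a round keeps the $u_\theta$ positive and raises $\Phi$ by at most $e^{-L}$.

Each window term is at least $-1$, so $\sum_\theta\phi_\theta\le2nL\le e^L$. Hence every $\ell_\theta$ is at least $k-LA=2k/3$. Integrating (3) over $[S-2k/3,S]$, and using (1) and $S\ge Lk$, we get
$$u_\theta\ge ck\,W(\theta,S).\tag{6}$$
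Since $J\ge-2$, Lemma 4(a) shows that the new value of $u_\theta$ is at least $(1-O(1/k))u_\theta>0$.

Give each clock component the *rate* $\lambda=1/A$, and each surplus component the rate $\lambda=LW(\theta,S)/u_\theta$. By (6), all rates are $O(1/A)$.

*Case I: every component has $\lambda q\le1/100$.* Then $\lambda\max(1,|q-1|)\le1/100$. Since $|J|\le3|q-1|$, we have $|\lambda J|\le0.03$ and $\lambda^2J^2\le0.09\lambda Q$. Consequently
$$\exp(-\lambda J+\lambda^2J^2)\le1-\lambda J+3\lambda^2J^2\le1-2\lambda(q-1).\tag{7}$$
By Lemma 4, a term $\phi_\theta$ with $\ell_\theta\le2k$ is multiplied by at most $e^{-\lambda J}$, and a term $u_\theta^{-L}$ by at most $(1+\lambda J/L)^{-L}$. Both factors are bounded by the left side of (7).

Using $\ln(1+z)\le z$ in each window, these terms change $\Phi$ by at most
$$-2\sum_{\text{components}}(\text{weight})\cdot(q-1).$$
The weak learner's guarantee makes this at most zero. No $\ell_\theta$ falls by more than 1, so the terms with $\ell_\theta>2k$ total at most $e^Le^{(1-k)/A}\le e^{-L}$ after the round.

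*Case II: some component, at a threshold $\theta$, has $\lambda q>1/100$.* Then $q\ge cA\ge16A/\sqrt B$. Every $\theta'$ has $u_t(\theta',S')\ge0$. So by (5) and Lemma 3(b), every $\theta'$ in the window of $\theta$ satisfies
$$u_{t+1}(\theta',S')\ge c\sqrt B\,LWq+\zeta/2,\tag{8}$$
where $W$ and $q$ are those of the component.

For a surplus component, $LWq>u_\theta/100$. For a clock component, $LWq>kW/300$. In that case $u_t(\theta,s_\theta)=0$, so (1), (3) and (4) give $u_\theta=O(k)(W+e^{-L})$. Either way, the right side of (8) is at least $c\sqrt B\,u_\theta\ge e^3u_\theta$.

The term of this window was at least $-\ln u_\theta$ before the round. Afterwards it is at most $\frac1L\ln|\Theta|-3-\ln u_\theta$, so it falls by at least 2. The other windows rise by $O(n/k)$ in total. The first sum rises by at most $(e^{1/A}-1)\cdot2nL=O(1/B)$. Thus $\Phi$ decreases. □

## 5. JuryBoost produces independent votes

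**Theorem 6.** *Let $0<\gamma<1$, $N\ge1$ and $0<\eta\le1/2$. There is a booster that, with any weak learner of correlation $\gamma$, makes at most*
$$N+O\!\left(N^{1/4}\ln^4(N/\eta)\right)$$
*calls and produces $N$ votes within $\eta$. The same calls also produce Brownian motion of length $N$ within $\eta$.*

**Proof:** Suppose first that (2) fails. Run AdaBoost for $T=\lceil M+Ls_*\rceil$ rounds, with the two labels given equal total weight. Its error is at most $e^{-\gamma^2T/2}\le e^{-L/2}$ (Freund & Schapire, 1997), and so at most $\eta$ on each label. Sample the desired signal with the predicted label in place of $y$.

Now assume (2) and run JuryBoost. In Stage 1 the master clock falls by at most $M+1$ in total. It falls by at least $1/2$ per round, so the corrections $C_1L/S$ sum to $O(L\ln(2M))=O(L^2)$. The stage therefore takes $M+O(L^2)$ rounds.

Write $U_\theta=u_t(\theta,s_*)$. By Theorem 5, all $U_\theta$ are positive when Stage 2 begins. By (5), they never decrease, they are at least $\zeta/2$ after one more round, and no threshold reopens.

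By (2), $\gamma^2s_*\le1$, so $\kappa_s\le\sqrt{e\,s_*/s}\;\kappa_{s_*}$ for $s\le s_*$. An open threshold therefore satisfies
$$U_\theta\le\int_0^{s_*}\sum_iw_i(\theta,s)\,ds=O(s_*)\left(W(\theta,s_*)+e^{-L}\right).\tag{9}$$
We distinguish two kinds of round in Stage 2.

In the first kind, $q(\theta,s_*)\le s_*$ for every open $\theta$. Then $H(q)\le4s_*$, and (5), (9) and Lemma 3(a) show that $U_\theta$ grows by a factor of at least $1+cH(q)/s_*$. With a smaller $c$, its reciprocal is multiplied by at most $1-cH(q)/s_*$. Since $H(q)\ge2q-1$, the average of $H(q)$ under the weights $1/U_\theta$ is at least 1. Thus $\sum_{\text{open}}1/U_\theta$ is multiplied by at most $1-c/s_*$. This sum is at most $2e^{3L/2}$ after the first round, and at least $1/2$ while any threshold is open. So there are $O(Ls_*)$ rounds of this kind.

In the second kind, some open $\theta$ has $q(\theta,s_*)>s_*$. By (5), (9) and Lemma 3(b), every $U_{\theta'}$ in its window becomes at least $2U_\theta$. Either the whole window closes, or the least $U_{\theta'}$ among its open thresholds at least doubles. This happens $O(L)$ times per window, and $O(nL)$ times in all.

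The total number of calls is $T=M+O(Ls_*)=N+O(BL^4N^{1/4})$, as claimed.

At the end, $R_T\le R^*+(T+1)\zeta\le R^*+\eta/4$ on $\Theta$. Both curves are 1-Lipschitz, so $R_T(\theta)\le R^*(\theta)+3\eta/4$ whenever $|\theta|\le\gamma\sqrt{2LM}$. For larger $|\theta|$,
$$R_T(\theta)\le e^{-|\theta|}=R^*(\theta)+\gamma^2\int_0^M\kappa_s(\theta)\,ds\le R^*(\theta)+\gamma\sqrt M\,e^{-L},$$
so the same bound holds everywhere. Lemmas 2 and 1 now give the votes. Since $M\ge N$, Lemma 1 also gives the endpoint of the Brownian motion. The rest of the path is a Brownian bridge, whose law does not depend on the label. □

Applying any decision rule to the simulated votes gives the following.

**Corollary 7.** *After one run, for every class prior, every set of actions and every loss with values in $[0,1]$, the booster can match any rule based on $N$ independent votes to within $\eta$ in expected loss.*

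## 6. The fourth root is necessary

BBM matches the majority of $N$ votes with no extra calls. Matching all priors at once is strictly harder, however the hypotheses are combined.

**Theorem 8.** *For every $\tau>0$ there are $c_\tau>0$ and $N_\tau$ with the following property. Let $N\ge N_\tau$, $\gamma^2N\le\tau$ and $\eta\le c_\tau\gamma/\sqrt N$. Let $P$ be non-atomic, with $y$ a function of $x$. Then there is a weak learner of correlation $\gamma$ against which no booster produces $N$ votes within $\eta$ using at most*
$$N+\lfloor N^{1/4}/2\rfloor-3$$
*calls.*

**Proof:** Here the cells are the sets on which all hypotheses returned so far are constant. The booster's output has a risk curve at least as large as that of this partition.

By Lyapunov's convexity theorem, any set has a subset that holds a prescribed fraction of it under each of two given non-atomic measures. So for any query $D$ and any numbers $a_i\in[0,1)$, there is a hypothesis that is correct on a fraction $(1+a_i)/2$ of each label within each cell $i$, under both $P$ and $D$. Its correlation is $\sum_iD(\text{cell }i)\,a_i$, and it splits cell $i$ into cells at positions $r_i\pm\operatorname{artanh}a_i$.

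For the first $N-2$ calls, take all $a_i=\gamma$. These are independent votes, as in the lower bound of Freund (1995). Write $R^{(j)}$ for the risk curve of $j$ votes.

Let $K=\lfloor N^{1/4}/2\rfloor$, so that $K\gamma\le1/2$ for large $N$. Mark $K$ thresholds in $[0,\gamma\sqrt N]$, spaced $4K\gamma$ apart. On each later call, group the cells by their nearest marked threshold. Some group has $D$-probability at least $1/K$. Take $a_i=K\gamma$ on that group and $a_i=0$ elsewhere, and unmark the group's threshold. The correlation is at least $\gamma$.

The cells of this group are at distance at least $2K\gamma$ from every other marked threshold, and they move by $\operatorname{artanh}(K\gamma)\le2K\gamma$. No cell crosses a threshold that remains marked, so the risk there is unchanged. After $N+K-3$ calls one marked $\theta$ remains, and its risk is still $R^{(N-2)}(\theta)$.

We compare this with $R^{(N)}(\theta)$. Let $\alpha=\operatorname{artanh}\gamma$. Choose an integer $\nu$ with $|\nu\alpha-\theta|\le\alpha/2$, and choose $j\in\{N-2,N-1\}$ with the parity of $\nu$. Then $|\nu|\le\sqrt N+1$. The patterns of $j$ votes with sum $\nu$ have position $\nu\alpha$ and total mass
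$$(1-\gamma^2)^{j/2}\,2^{-j}\binom{j}{(j+\nu)/2}=\Omega_\tau(N^{-1/2}).$$
By Eq. (10) in Appendix A, one more vote lowers the risk at $\theta$ by at least this mass times $\gamma-\tanh(\alpha/2)\ge\gamma/3$. Hence
$$R^{(N-2)}(\theta)-R^{(N)}(\theta)=\Omega_\tau(\gamma/\sqrt N).$$
A signal within $\eta$ of $N$ votes has risk at most $R^{(N)}(\theta)+2\eta\cosh\sqrt\tau$. For small $c_\tau$ this is a contradiction. □

The proof exhibits a prior on which the booster fails, so the bound applies to Corollary 7 as well. For example, take $N=\lceil\gamma^{-2}\rceil$ and $\eta=N^{-2}$. The optimal number of extra calls then lies between $\Omega(N^{1/4})$ and $O(N^{1/4}\ln^4N)$. The same is true for Brownian motion, because Lemmas 1 and 2 convert it into votes with a loss of only $O(\ln^2N)$ in length.

## 7. The generalization error of JuryBoost

The final cell is computed by a branching program with $T$ layers, each of which reads one weak hypothesis. Its width $V=O(Le^L)$ is polynomial in $N/\eta$.

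Suppose that the weak hypotheses come from a class of VC dimension $d$. Over all such programs, unions of final cells cut a set of $m$ points in at most $(m+1)^{dT}V^{2VT}2^V$ ways. By the uniform convergence theorem of Vapnik and Chervonenkis (1971), $\mathrm{poly}(d,N,1/\eta,\ln(1/\delta))$ examples of each label ensure, with probability $1-\delta$, that the empirical and true laws of the final cell are within total variation $\eta$ under both labels. If JuryBoost is run on such a sample, its votes on a fresh example are within $2\eta$ of independent votes.

## 8. Conclusions and future work

The independent votes behind BBM, and the Brownian motion behind BrownBoost, can be obtained from any weak learner. In the Brownian regime, at polynomially small $\eta$, this costs $\tilde\Theta(N^{1/4})$ extra calls.

Several questions remain. Our bounds differ by logarithmic factors, and the lower bound does not cover constant $\eta$. JuryBoost needs to know $\gamma$, and its width is a polynomial of large degree. We do not know whether a single weighted vote can carry the same information as its branching program. With more than two labels, Lemma 1 is no longer available, and a different approach seems to be needed.

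## Appendix

### A. Proof of Lemma 3

Let $\epsilon_i^\pm$ be the error rates of $h$ on the two labels within cell $i$. Put
$$q_i=(1-\epsilon_i^+-\epsilon_i^-)/\gamma,\qquad \sigma_i=\epsilon_i^+-\epsilon_i^-\in[-1,1].$$
We may assume that $W>0$ and $q>0$. Then $\sum_{\text{near}}w_i(\theta,s)\,q_i=Wq$.

At the threshold $r_i+v$, the cell contributes $m_ie^{-|v|}$ to the risk before the split. Afterwards it contributes at most $m_i(e^{-v}\epsilon_i^++e^{v}\epsilon_i^-)$, which is the cost of predicting with $h$. The decrease $g_i(v)$ is also nonnegative, so
$$g_i(v)\ge m_i\cosh v\,\left(\gamma q_i-|\tanh v|+\sigma_i\tanh v\right)_+.\tag{10}$$
The cell's contribution to $G(\theta',s')$ is $\int g_i(v)\,\kappa_{s'}(r_i+v-\theta')\,dv$.

*Part (a).* Fix a near cell. Put $s'=s-\Delta$, $d=r_i-\theta$ and $\beta=d/(\gamma s')$, so that $\beta^2=O(L/s)$ is small. Substitute $\tanh v=\gamma z$ for $|z|\le3$. Then $v=\gamma z+O(\gamma^3)$ and $dv\ge\gamma\,dz$. Since $\gamma^2\le L/s$,
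$$\kappa_{s'}(d+v)\ge\kappa_{s'}(d)\,e^{-\beta z-O(L/s)}.$$
The cell therefore contributes at least
$$e^{-O(L/s)}\,w_i(\theta,s')\int_{-3}^{3}(q_i-|z|+\sigma_iz)_+\,e^{-\beta z}\,dz.$$

We remove the dependence on $\sigma_i$ by a test function with zero first moment. Let $b=\min(q,2)$ and $z_0=\beta b^2/3$. On the interval $|z-z_0|\le b$, which contains 0 and lies in $[-3,3]$, put $f(z)=1-\beta(z-z_0)\ge0$. There $e^{-\beta z}\ge e^{-\beta z_0}f(z)$. Integrating over this interval gives
$$\int f=2b,\qquad\int zf=0,\qquad\int|z|f=b^2-2z_0^2+\beta z_0^3/3\le b^2.$$
So the contribution is at least $e^{-O(L/s)}\,w_i(\theta,s')\,(2bq_i-b^2)_+$. Replace $w_i(\theta,s')$ by $w_i(\theta,s)$ using (3), and sum over the near cells. Since $2bq-b^2=H(q)$, part (a) follows.

*Part (b).* The near cells with $q_i\ge q/2$ account for at least $Wq/2$ of the sum $\sum_{\text{near}} w_iq_i$. For such a cell, (10) gives $g_i(v)\ge m_i\gamma q_i/2$ whenever $|v|\le\gamma q/8$.

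Take $v=\theta'-\theta+v'$ with $|v'|\le\gamma\sqrt B\,L$. Then
$$|v|\le\gamma A/B+\gamma A/\sqrt B\le\gamma q/8.$$
The kernel at this point is $\kappa_{s'}(d+v')$, where $d=r_i-\theta$. It is at least $c\,\kappa_{s'}(d)$, because $|d|\le\gamma\sqrt{2Ls}$ and $s\ge BL^3$. By (3), it is then at least $c\,\kappa_s(d)$. Integrating over $v'$, the cell contributes at least $c\sqrt B\,L\,w_i(\theta,s)\,q_i$. Summing over these cells proves part (b). □

### B. Proof of Lemma 4

Combine (1), (3), (4), (5) and Lemma 3(a). For $0\le\Delta\le A$ they give
$$u_{t+1}(\theta,s-\Delta)-u_t(\theta,s)\ge W\left(e^{-\xi}H-e^{\xi}\Delta\right),\qquad \xi=CL(1+\Delta)/s,\tag{11}$$
where $W$ and $H=H(q)$ are evaluated at $(\theta,s)$. The term $\zeta/2$ has absorbed the cost $O(Ae^{-L})$ of the far cells. From the definitions,
$$H\ge1+J+Q/2,\qquad H=O(1+Q).$$

For (a), take $s=S$ and $\Delta=1-C_1L/S$. The bracket in (11) is at least
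$$J+Q/2+C_1L/S-O(L/S)(1+Q).$$
This is at least $J$ for a suitable $C_1$, since $L/S$ is small.

For (b), take $s=s_\theta\ge S/2$ and $\Delta=H\cdot\bigl(1-2CL(1+H)/s\bigr)$. Since $H\le A$ and $LA/s=O(1/L)$, we have $0\le\Delta\le H$, and hence $\Delta\le e^{-2\xi}H$. By (11), the new clock is at most $s_\theta-\Delta$. Moreover $H(1+H)=O(1+AQ)$, so
$$\Delta\ge H-O(L/S)-O(Q/L)\ge1+J-C_1L/S.$$
The master clock falls by $1-C_1L/S$, so $\ell_\theta$ changes by at least $J$. □

### C. Proof of Lemma 2

Regard the patterns of $j$ votes as cells. One more vote lowers a cell's contribution at the threshold $r_i+v$ by exactly $m_i(\gamma\cosh v-\sinh|v|)_+$. This function is even and vanishes for $|v|\ge\alpha=\operatorname{artanh}\gamma$. Its integral is
$$2m_i\left(1-\sqrt{1-\gamma^2}\right)=\gamma^2m_i\left(1+O(\gamma^2)\right).$$

Let $CL\le s\le M$, so that $\gamma^2\le L/s$, and put $d=r_i-\theta$. The average of $\kappa_s(d+v)$ and $\kappa_s(d-v)$ is at most $\kappa_s(d)\cosh(dv/(\gamma^2s))$. For a near cell and $|v|\le\alpha$, this is $\kappa_s(d)(1+O(L/s))$. For a far cell, $(d+v)^2/(2\gamma^2s)\ge L-O(1)$. Hence
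$$R^{(j)}(\theta,s)-R^{(j+1)}(\theta,s)\le W\cdot(1+O(L/s))+O(e^{-L}).$$
On the other hand, (1) and (3) give, for $0\le\Delta\le2$,
$$R^{(j)}(\theta,s)-R^{(j)}(\theta,s+\Delta)\ge W\Delta\cdot(1-O(L/s)).$$
For a large enough $C$, it follows that
$$R^{(j+1)}(\theta,s)\ge R^{(j)}(\theta,s+1+CL/s)-O(e^{-L}).$$

Put $s_0=CL$ and $s_{j+1}=s_j+1+CL/s_j$. Then $s_N\le N+CL(2+\ln N)\le M$ for $C_0=3C$. Applying the last inequality $N$ times gives
$$R^{(N)}(\theta)\ge R^{(N)}(\theta,s_0)\ge R^{(0)}(\theta,s_N)-O(Ne^{-L})\ge R^*(\theta)-O(Ne^{-L}).\qquad\square$$
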